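\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[letterpaper,margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ast}{\mathrm{Ast}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}

\title{Trading Training Samples for Attack Queries:\\ A Square-Root Law for Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier may have adversarial examples because its training algorithm is systematically wrong, or because of accidents in its finite training set. An attacker who cannot see the training set must locate these accidents by querying. We determine how much data it takes to withstand $q$ queries. In $\R^d$, the cost relative to withstanding transfer attacks is a factor of $\Theta(\min\{\sqrt q,d\})$. A simple ensemble achieves this for every learning algorithm and distribution, and in the worst case no defense does better, even one that remembers all its queries. Our main tool is a label-only attack that applies to every stateless randomized classifier and has an optimal trade-off between queries and perturbation size. With it we analyze two well-separated spheres, on which $1$-nearest neighbor resists all transfer attacks with $O(1)$ samples. The sample complexity of resisting $q$ queries at radius $r$ turns out to be $\Theta(1+\min\{r\sqrt q,\,r^2d\})$, with no logarithmic gap.
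\end{abstract}

\section{Introduction}

Small perturbations of a test input can change the prediction of an accurate classifier~\cite{Szegedy}. To choose a remedy, one needs to know how much of this fragility would go away with more data, and how much more data that would take.

Wang, Jha and Chaudhuri~\cite{WJC} proposed to approach this question as one approaches bias and variance. They showed that sampling noise alone can destroy the robustness of $k$-nearest neighbors, and they asked for a general account of the effect of training set size on robustness. Their theorems concern a white-box adversary, who sees the training set. In their experiments, black-box adversaries did much less damage.

These two observations are connected. An adversary who trains substitute models on its own data can find the errors that an algorithm makes on a typical training set. It cannot find the errors specific to the training set that was actually used. Queries to the deployed classifier gradually reveal those errors, while additional samples gradually remove them. We determine the rate of exchange between the two resources.

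We begin with an attack. It sees only labels, uses nothing about the data distribution, and assumes no smoothness of the classifier, which may be randomized or have deliberately misleading gradients. Suppose that, given the training set, a test point is within relative entropy $J\ge1$ of a standard Gaussian. The attack then reduces the classifier to nearly random guessing, using $q$ queries and a perturbation of norm $O(\sqrt J+J\sqrt{d/q})$. Perturbations of size $\alpha\sqrt d$ thus need only $O(J^2/\alpha^2)$ queries, however large $d$ is.

We apply this to a noiseless problem whose classes are two unit spheres at distance at least $1$. Here $1$-nearest neighbor needs a constant number of samples to resist every transfer attack. To resist $q$ queries at radius $r$, the number of samples that is necessary and sufficient is
\[
\Theta\big(1+\min\{r\sqrt q,\ r^2d\}\big).
\]
The lower bound holds for every algorithm that outputs a stateless classifier. The upper bound is attained by a randomized $1$-nearest neighbor rule. A second construction extends the lower bound to defenses that keep a history of their queries.

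Finally, we show that no problem is worse than these. Given any learning algorithm, train it on $T$ disjoint samples and answer each query with a random copy. In any metric space, $q$ queries then increase the error of the best transfer attack by at most $2\sqrt q/(T-1)$. In $\R^d$, $O(d)$ copies resist even white-box attacks at a slightly smaller radius. The price of query access is therefore a factor of $\Theta(\min\{\sqrt q,d\})$ in sample size.

\subsection{Related Work}

\subsubsection{Related Work on Adversarial Examples}

White-box robustness can require polynomially more samples than accuracy~\cite{Schmidt,BPR,BJC}. These lower bounds do not say how hard the adversarial examples are to find. Query-bounded adversaries are used in practice~\cite{Papernot} and are formalized in~\cite{APU,GU}. Our model is closest to that of G\l{}uch and Urbanke~\cite{GU}, whose adversary knows the distribution and the algorithm but not the sample. For $1$-nearest neighbor on a planar task, they show that $\Omega(n)$ queries are needed to produce a good perturbation map for the whole distribution. We allow all $q$ queries to be spent on one test point, and we obtain matching bounds over all learning algorithms.

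Provable query attacks also come from computational concentration of measure~\cite{EMM,BEMN}. For Gaussian data, \cite{BEMN} reaches a set of measure $\eps$ within distance $O(\sqrt{\log(1/\eps)})$, in time polynomial in $d/\eps$. Like the algorithm of~\cite{EMM}, ours builds its output in stages and tracks the value of a random completion. Its resampling step resembles the tampering attack of~\cite{Austrin}, and we divide entropy among Brownian increments as in~\cite{Lehec}. The new points are that the starting distribution can be unknown and non-Gaussian, that one query per stage is enough, and that the resulting trade-off is optimal.

\subsubsection{Related Work on Nearest Neighbors}

According to~\cite{WJC}, $k$-nearest neighbors is asymptotically non-robust in noisy regions when $k$ is constant, and robust in suitable interiors of the classes when $k=\Omega(\sqrt{dn\log n})$. The growth requirement was reduced to $k=\omega(\log n)$ in~\cite{BC21}. Pruning defenses are analyzed in~\cite{WJC,Yang,BC20}. All of these are white-box results. We show that for a query-bounded adversary, constant $k$ suffices if the neighbors come from a random block of the data.

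\subsubsection{Other Related Work}

Adding noise~\cite{Qin} and switching between models~\cite{AF} are established defenses. The principle that about $\sqrt q$ independent copies withstand $q$ adaptive queries comes from adaptive data analysis and streaming~\cite{Bassily,Hassidim,Blanc}. Theorem~\ref{thm:defense} applies this principle, and its proof is built on Blanc's leave-one-out $\chi^2$ bound~\cite{Blanc}. Theorem~\ref{thm:state} adapts the interactive fingerprinting method of~\cite{HU,SU}, with the scores of~\cite{Tardos}. Attacks with quadratically many queries are also known for linear sketches~\cite{ACS,CS}, and~\cite{ACS} points out a parallel with adversarial examples.

\section{The Setting and Definitions}

\subsection{The Basic Setup}

Instances lie in a separable metric space $\X$, and $B(x,r)$ is a closed ball. Whenever a dimension $d$ appears, $\X$ is Euclidean $\R^d$. Labels are $\pm1$, and $D$ is a distribution over labeled examples. We write $\gamma=N(0,I_d)$.

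A \emph{classifier} is a measurable map $f:\X\to[-1,1]$. When queried at $w$, it answers with a label of mean $f(w)$, using fresh coins. Deterministic classifiers are the case $f\in\{\pm1\}$. A learning algorithm $A$, which may be randomized, turns a training set $S_n\sim D^n$ into a classifier. Sample sizes are at least $1$.

\subsection{Astuteness under a Query Budget}

A \emph{$q$-query adversary} knows $D$ and $A$ and has unlimited computing power. It receives a test example $(x,y)\sim D$, queries the trained classifier adaptively at up to $q$ points anywhere in $\X$, and outputs a point $z\in B(x,r)$. We use $q=\infty$ for the white-box adversary, who may query freely and is also given the classifier itself.

\begin{definition}[Astuteness]
$\Ast^q_D(A,n,r)$ is the infimum, over $q$-query adversaries, of the probability that the classifier trained by $A$ on $S_n$ answers $y$ at $z$.
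\end{definition}

For $q=\infty$ and deterministic classifiers, this is the expectation of the astuteness defined in~\cite{WJC}, with closed balls.

\begin{definition}[Sample Complexity]
For a family $\mathcal D$ of distributions, $n_q(\mathcal D,r,\eps)$ is the least $n$ for which some algorithm $A$ has $\Ast^q_D(A,n,r)\ge1-\eps$ for all $D\in\mathcal D$.
\end{definition}

A \emph{stateful} classifier may base each answer on all earlier queries and answers. It receives $z$ as one more query, and is not told which query will be scored. Classifiers are stateless unless we say otherwise.

\subsection{Sources of Vulnerability}

The case $q=0$ covers every transfer attack that does not query the target. Let $\bar f(w)=\E f(w)$ be the average of the trained classifier over training runs. Without queries, $(x,y,z)$ is independent of $f$, so
\begin{equation}\label{eq:bias}
\Ast^0_D(A,n,r)=\E_{(x,y)\sim D}\ \inf_{z\in B(x,r)}\frac{1+y\bar f(z)}2 .
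\end{equation}
(Infima over balls and adversaries' choices are taken to be universally measurable.) The error under attack splits into two nonnegative terms:
\[
1-\Ast^q=\underbrace{1-\Ast^0}_{\text{bias}}+\underbrace{\Ast^0-\Ast^q}_{\text{variance}} .
\]
By~\eqref{eq:bias}, the bias is the white-box error of the average classifier. The variance is what the adversary gains by learning how $f$ differs from $\bar f$. Our subject is the cost of making the variance small.

Throughout, $\eps\in(0,1/6)$ is fixed, and $c,C,d_0$ are positive constants that depend only on $\eps$. We abbreviate
\[
L(q,r,d)=\min\{r\sqrt q,\ r^2d\}.
\]

\section{Limits of Robustness to Query Attacks}\label{sec:lower}

\subsection{An Attack on Arbitrary Classifiers}

Why not estimate a gradient at $x$ and follow it? An arbitrary classifier can be flat near $x$. It can also plant a false gradient and then recognize the inputs that followed it.

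Algorithm~\ref{alg:attack} avoids both problems by starting at the origin and rebuilding $x$ from small increments. At each stage it completes the current point with Gaussian noise and asks for the label. If the answer is wrong, it keeps a small multiple of that noise. Otherwise it adds fresh noise of the same size.

\begin{algorithm}[h]
\caption{Rebuild$(x,y,q,\lambda)$}\label{alg:attack}
\begin{algorithmic}
\STATE $\delta=\lambda/q$,\quad $\beta=\sqrt{1-\delta^2(q+16)}$
\STATE $\tau_j=(2j-1)/q^2$,\quad $s_j=\sqrt{\beta^2j^2/q^2+\delta^2(j+16)}$
\STATE Draw independent $\xi_j\sim N(0,\tau_jI_d)$ and set $\Delta_j=\xi_j+\tau_j(x-\sum_i\xi_i)$ for $1\le j\le q$
\STATE Draw independent $g_0,\dots,g_q,g_1',\dots,g_q'\sim\gamma$ and set $z_q=0$
\FOR{$j=q,q-1,\dots,1$}
\STATE Query the classifier at $z_j+s_jg_j$
\STATE Set $v_j=g_j$ if the answer is $-y$, and $v_j=g_j'$ otherwise
\STATE $z_{j-1}=z_j+\beta\Delta_j+\delta v_j$
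\ENDFOR
\RETURN $z=z_0+s_0g_0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:attack}
Let $f$ be any classifier on $\R^d$, let $y$ be a fixed label, and let $x\sim P$ with $\KL(P\|\gamma)=K<\infty$. If $8\le\lambda\le\sqrt q/2$, then the output of Algorithm~\ref{alg:attack} satisfies
\[
\E[yf(z)]\le\E_{g\sim\gamma}[yf(g)]+\frac{9K}{\lambda},
\qquad
\E\|z-x\|^2\le\frac{12\lambda^2d}{q}+6\lambda+30K .
\]
\end{theorem}

\paragraph{Remarks.} Proofs are in the Appendix. The idea is that an increment $\Delta_j$ helps the classifier by an amount linear in the sensitivity of its answer, while the selected noise hurts it by an amount quadratic in that sensitivity. The classifier can therefore gain only while its sensitivity is small, and then it gains little. The attack runs in time $O(qd)$ and never uses $P$.

Since it never uses $P$, we may analyze it from the learner's point of view, taking $P$ to be the law of the test point given the training set.

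\begin{corollary}\label{cor:info}
Draw $D$ from any prior on distributions over $\R^d\times\{\pm1\}$ with equally likely labels. Then draw $S_n\sim D^n$ and $(x,y)\sim D$, and let $J=\E\,\KL\big(\mathrm{law}(x\mid S_n,y)\,\|\,\gamma\big)$. For every algorithm $A$, every $R>0$ and every $8\le\lambda\le\sqrt q/2$,
\[
\E_D\,\Ast^q_D(A,n,R)\le\frac12+\frac{9J}{2\lambda}+\frac{12\lambda^2d/q+6\lambda+30J}{R^2}.
\]
\end{corollary}

A constant classifier has astuteness $1/2$, so no attack can guarantee less.

\subsection{A Lower Bound for Well-Separated Data}

\begin{definition}[Two Spheres]
Let $d'=\lfloor d/100\rfloor$. Let $V_+,V_-\subset\R^d$ be subspaces of dimension $d'$ whose orthogonal projections satisfy $\|P_+P_-\|\le1/2$. Draw $y$ uniformly, and draw $x$ uniformly from the unit sphere of $V_y$. The family of all such distributions is $\mathcal S_d$.
\end{definition}

The classes are at distance at least $1$. A perfectly astute classifier therefore exists at every radius below $1/2$, and any unavoidable vulnerability is due to the finite sample.

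\begin{theorem}\label{thm:spheres}
Let $d\ge d_0$, $0<r\le1/8$ and $1\le q\le\infty$. If $n\le c\,L(q,r,d)$, then for every algorithm $A$ there is a $D\in\mathcal S_d$ with $\Ast^q_D(A,n,r)\le\frac12+\eps$.
\end{theorem}

\paragraph{Remarks.} As long as $n\le cr^2d$, it takes only $O(n^2/r^2)$ queries to cancel nearly all that was learned from $n$ samples. The reason is that the training set contributes only $O(n)$ to $J$. Theorem~\ref{thm:nn} gives a matching upper bound, which also shows that the trade-off in Corollary~\ref{cor:info} is optimal up to constants.

\subsection{A Lower Bound for Stateful Defenses}

A defense that logs its queries could notice Algorithm~\ref{alg:attack}, and it might even learn from the adversary. The next result shows that in the worst case this does not help. It also shows that the cost multiplies the baseline sample size $m$.

\begin{theorem}\label{thm:state}
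For $d\ge d_0$, $0<r\le1/8$ and every integer $m\ge1$, there is a family $\mathcal D$ on $\R^d$, with classes at distance at least $1$, such that:
\begin{enumerate}
\item[(a)] $n_0(\mathcal D,2r,\eps)\le Cm$.
\item[(b)] If $1\le q\le\infty$ and $n\le c\,m\,L(q,r,d)$, then every algorithm $A$ has $\Ast^q_D(A,n,r)\le\frac12+\eps$ for some $D\in\mathcal D$, even if it outputs a stateful classifier.
\end{enumerate}
\end{theorem}

\paragraph{Remarks.} Unlike $\mathcal S_d$, this family is artificial. It stores a secret key in the digits of one coordinate, and the adversary makes use of its knowledge of $D$.

\section{A Robust Ensemble Algorithm}\label{sec:upper}

Algorithm~\ref{alg:ens} matches these lower bounds. It treats the base algorithm $A$ as a black box and evaluates a single base classifier per query. We denote the resulting learning algorithm by $A^T$.

\begin{algorithm}[h]
\caption{Random-Block$(A,T,S_{mT})$}\label{alg:ens}
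\begin{algorithmic}
\STATE Split $S_{mT}$ into $T$ disjoint blocks of size $m$
\STATE Run $A$ independently on the blocks to get $h_1,\dots,h_T$
\RETURN the classifier that answers each query with $h_i$, for a fresh uniform $i$
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantees}

\begin{theorem}\label{thm:defense}
For every $\X$, $D$, $A$, $m$, $r$, finite $q$ and $T\ge2$,
\[
\Ast^0_D(A,m,r)-\frac{2\sqrt q}{T-1}\ \le\ \Ast^q_D(A^T,mT,r)\ \le\ \Ast^0_D(A,m,r).
\]
\end{theorem}

Thus the ensemble keeps the bias of $A$, and its variance is at most $2\sqrt q/(T-1)$.

One may object that an adversary can fool a randomized classifier simply by retrying. Taking $O(\log q)$ votes per query prevents this.

\begin{corollary}\label{cor:retry}
Suppose each query is answered by the majority of $\ell$ independent answers of $A^T$, with $\ell$ odd. The probability that a $q$-query adversary ever receives the label $-y$ at a point of $B(x,r)$ is at most
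\[
4\big(1-\Ast^0_D(A,m,r)\big)+\frac{8\sqrt{q\ell}}{T-1}+qe^{-\ell/8}.
\]
\end{corollary}

In finite dimension, a standard covering argument stops the growth in $q$.

\begin{theorem}\label{thm:white}
Let $\X=\R^d$ and $\zeta>0$. Let $\tilde A^T$ be $A^T$ with each query rounded to a nearest point of a fixed maximal $\zeta r$-separated set. Then
\[
\Ast^\infty_D(\tilde A^T,mT,r)\ \ge\ \Ast^0_D\big(A,m,(1+\zeta)r\big)-\sqrt{\frac{d\log(3+2/\zeta)}{2T}} .
\]
\end{theorem}

Combining Theorems~\ref{thm:defense} and~\ref{thm:white} with Theorem~\ref{thm:state} gives the law announced in the introduction.

\begin{corollary}[Square-Root Law]
Fix $\zeta\in(0,1]$. For every family $\mathcal D$ on $\R^d$, every $r>0$ and every $1\le q\le\infty$,
\[
n_q(\mathcal D,r,2\eps)\ \le\ O_{\eps,\zeta}\big(\min\{\sqrt q,d\}\big)\cdot n_0\big(\mathcal D,(1+\zeta)r,\eps\big).
\]
For every $d\ge d_0$ and $r=1/8$, there is a family for which the reverse inequality holds up to a constant factor for all these $q$, even if stateful classifiers are allowed.
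\end{corollary}

\subsection{Guarantees for Nearest Neighbors}

On the two spheres, nearest neighbors is optimal among all algorithms, simultaneously in $q$, $r$ and $d$.

\begin{theorem}\label{thm:nn}
Let $d\ge d_0$ and $0<r\le1/8$. There is a constant $m=m(\eps)$ such that plain $1$-nearest neighbor with $m$ samples has $\Ast^0_D\ge1-\eps$ for all $D\in\mathcal S_d$. Moreover, for all $0\le q\le\infty$,
\[
n_q(\mathcal S_d,r,\eps)=\Theta_\eps\big(1+\min\{r\sqrt q,\ r^2d\}\big).
\]
The upper bound is attained by Algorithm~\ref{alg:ens} with $1$-nearest neighbor on blocks of constant size. Depending on the regime, we also round the queries or answer at random with a small probability.
\end{theorem}

\paragraph{Remarks.} There are three regimes. Up to order $1/r^2$ queries, the adversary costs the learner only a constant factor. Beyond that, doubling the data quadruples the number of queries that can be withstood. At order $r^2d^2$ queries, the adversary is as costly as a white-box one.

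We finish with noisy labels. Let $\mu$ be the marginal of $D$ on $\X$, let $\eta(x)=\Pr(y=1\mid x)$, and let $r_p(x)=\inf\{s:\mu(B(x,s))\ge p\}$. As in~\cite{WJC}, define the robust interiors
\[
\X^\pm_{r,\Delta,p}=\big\{x:\ \pm(\eta(x'')-\tfrac12)>\Delta\ \text{ for all }x'\in B(x,r),\ x''\in B(x',r_p(x'))\big\}.
\]

\begin{corollary}\label{cor:knn}
Let $A_k$ be $k$-nearest neighbors, with distance ties broken by index. Let $\Delta>0$, $m\ge2k$ and $p=2k/m$. Then $\Ast^q_D(A_k^T,mT,r)$ is at least
\[
\E\big[\eta(x)\mathbf 1(x\in\X^+_{r,\Delta,p})\big]+\E\big[(1-\eta(x))\mathbf 1(x\in\X^-_{r,\Delta,p})\big]-e^{-k/4}-e^{-2k\Delta^2}-\frac{2\sqrt q}{T-1}.
\]
\end{corollary}

\paragraph{Remarks.} The first two terms have the form of the guarantee in~\cite{WJC} for $k=\Omega(\sqrt{dn\log n})$. Here $k$ depends only on $\Delta$ and the desired error, and the dimension does not appear. This is the regime of constant $k$, in which~\cite{WJC} shows that the white-box robustness of a single classifier vanishes under label noise.

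\section{Conclusion}

We separate adversarial vulnerability into a bias, which transfer attacks can exploit, and a variance, which must be discovered by queries. Removing the variance costs a factor of $\Theta(\min\{\sqrt q,d\})$ in data in the worst case. This cost already arises for two well-separated spheres, where a randomized nearest neighbor rule is optimal.

Several questions are left open. Our ensemble does not reduce bias, and so it does not protect an algorithm whose adversarial examples transfer. Our lower bound for stateful defenses uses an artificial family, and it would be useful to know on which natural problems memory helps. Finally, our attack is Euclidean, and we do not determine the joint dependence on $q$, $r$ and $d$ for other norms.

\appendix

\section{Proofs from Section~\ref{sec:lower}}

\subsection{Proofs for the Attack}

We use two standard tools. The first is Talagrand's inequality~\cite{Talagrand}: any distribution $\nu$ on $\R^d$ has a coupling $u\sim\nu$, $u'\sim\gamma$ with $\E\|u-u'\|^2\le2\,\KL(\nu\|\gamma)$.

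The second is the Hermite expansion. For $\varphi\in L^2(\gamma)$, let $W_k$ be the squared norm of its component of degree $k$. For $0<\rho<1$, the operator $U_\rho\varphi(w)=\E_{g\sim\gamma}\varphi(\rho w+\sqrt{1-\rho^2}\,g)$ multiplies that component by $\rho^k$, and
\[
\E_\gamma\|\nabla U_\rho\varphi\|^2=\sum_{k\ge1}k\rho^{2k}W_k,
\qquad W_1=\|\E_{g\sim\gamma}[g\varphi(g)]\|^2 .
\]

In Algorithm~\ref{alg:attack}, the assumptions on $\lambda$ give $q\ge256$ and
\begin{equation}\label{eq:beta}
1-\beta^2\le\frac{17}{16}\cdot\frac{\lambda^2}q\le\frac{17}{64}.
\end{equation}
Also $\sum_j\tau_j=1$, $\sum_j\Delta_j=x$, $s_q=1$, $s_0=4\delta$, and $s_j^2-s_{j-1}^2=\beta^2\tau_j+\delta^2$.

Let $\F_j$ be generated by the increments $\Delta_i$, the noise vectors and the answers of the rounds $i>j$. We do not include $x$. Let $\nu_j$ be the law of $u_j=\Delta_j/\sqrt{\tau_j}$ given $\F_j$, and put $\kappa_j=\KL(\nu_j\|\gamma)$. The earlier rounds are determined by $(\Delta_i)_{i>j}$ and by coins independent of all the increments. Hence $\nu_j$ is also the law of $u_j$ given $(u_i)_{i>j}$.

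Given $x$, the increments are distributed as independent $N(0,\tau_jI_d)$ vectors conditioned to sum to $x$. So $(u_j)_j$ has density $\frac{dP}{d\gamma}(\sum_j\sqrt{\tau_j}u_j)$ with respect to $\gamma^{\otimes q}$, and the chain rule yields
\begin{equation}\label{eq:chain}
\sum_{j=1}^q\E\kappa_j=K .
\end{equation}

We track the potential $\Phi_j=\E_{g\sim\gamma}[yf(z_j+s_jg)]$, which is $\F_j$-measurable.

\begin{lemma}\label{lem:step}
For each $1\le j\le q$ there is an $\F_j$-measurable $\Gamma_j\ge0$ such that
\[
\E[\Phi_{j-1}\mid\F_j]\le\Phi_j-\frac{\Gamma_j}4+\frac{9\kappa_j}\lambda,
\qquad
\big\|\E[v_j\mid\F_j]\big\|^2\le\frac{\Gamma_j}{4\delta}.
\]
\end{lemma}

\begin{proof}
Condition on $\F_j$. Let $\varphi(g)=yf(z_j+s_jg)$. This function is bounded by $1$ in absolute value and has mean $\Phi_j$; let $W_k$ be its Hermite weights. The answer in round $j$ is $-y$ with probability $(1-\varphi(g_j))/2$. Thus $v_j$ is independent of $u_j$, and its density with respect to $\gamma$ is
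\[
\omega(v)=\frac{1-\varphi(v)}2+\frac{1+\Phi_j}2=1-\frac{\varphi(v)-\Phi_j}2\ \le\ 2 .
\]

Put $a=\beta\sqrt{\tau_j}/s_j$, $b=\delta/s_j$ and $\rho^2=a^2+b^2=1-s_{j-1}^2/s_j^2$. From $4\delta\le s_j\le1$, $s_j\ge\beta j/q$, $\tau_j\le2j/q^2$ and $\lambda\ge8$, we obtain
\begin{equation}\label{eq:ab}
\delta\le b\le\frac14,\qquad
\frac{a^2}b=\frac{\beta^2\tau_j}{s_j\delta}\le\frac2\lambda,\qquad
\rho^2\le b\Big(\frac2\lambda+b\Big)\le\frac b2\le\frac18 .
\end{equation}
Define $\Gamma_j=\sum_{k\ge1}b^kW_k$. The mean of $v_j$ is $-\frac12\E[g\varphi(g)]$. Its squared norm is $W_1/4\le\Gamma_j/(4\delta)$, which is the second claim.

For the first claim, define
\[
\Psi(u,v)=\E_{g\sim\gamma}\,\varphi\big(au+bv+\sqrt{1-\rho^2}\,g\big),
\qquad H(u)=\int\Psi(u,v)\,\omega(v)\,d\gamma(v).
\]
Then $\Phi_{j-1}=\Psi(u_j,v_j)$, so $\E[\Phi_{j-1}\mid\F_j]=\E_{\nu_j}H$. We need three facts about $H$.

\emph{Mean.} Integrating $\Psi(u,v)$ over $u\sim\gamma$ gives $U_b\varphi(v)$. Therefore
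\[
\E_\gamma H=\E_\gamma[\omega\,U_b\varphi]=\Phi_j-\Gamma_j/2 .
\]

\emph{Gradient.} We have $\Psi(u,v)=U_\rho\varphi((au+bv)/\rho)$, and the argument is standard Gaussian under $\gamma\otimes\gamma$. By~\eqref{eq:ab}, $k\rho^{2(k-1)}\le k2^{1-k}b^{k-1}\le b^{k-1}$. Jensen's inequality for the probability measure $\omega\,d\gamma$, followed by $\omega\le2$, gives
\[
\E_\gamma\|\nabla H\|^2\le2\,\E_{\gamma\otimes\gamma}\|\nabla_u\Psi\|^2
=2a^2\sum_{k\ge1}k\rho^{2(k-1)}W_k\le\frac{2a^2}b\,\Gamma_j\le\frac{4\Gamma_j}\lambda .
\]

\emph{Hessian.} For a unit vector $e$, the second derivative of $\Psi$ in $u$ along $e$ is
\[
\frac{a^2}{1-\rho^2}\,\E\Big[(\langle g,e\rangle^2-1)\,\varphi\big(au+bv+\sqrt{1-\rho^2}\,g\big)\Big].
\]
Its absolute value is at most $\frac87\sqrt2\,a^2\le2a^2\le1/\lambda$. Hence $\|\nabla^2H\|\le1/\lambda$ everywhere, in operator norm.

Now couple $u\sim\nu_j$ with $u'\sim\gamma$ by Talagrand's inequality, and expand $H(u)$ around $u'$. By Cauchy--Schwarz and the AM--GM inequality,
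\[
\E_{\nu_j}H-\E_\gamma H\le\sqrt{\frac{4\Gamma_j}\lambda\cdot2\kappa_j}+\frac{\kappa_j}\lambda\le\frac{\Gamma_j}4+\frac{9\kappa_j}\lambda .
\]
Substituting the value of $\E_\gamma H$ proves the first claim.
\end{proof}

\begin{proof} (Of Theorem~\ref{thm:attack})
We have $\Phi_q=\E_\gamma[yf]$ and $\E\Phi_0=\E[yf(z)]$. Summing Lemma~\ref{lem:step} over $j$ and using~\eqref{eq:chain},
\[
\E[yf(z)]\le\E_\gamma[yf]+\frac{9K}\lambda-\frac14\sum_j\E\Gamma_j .
\]
This proves the first inequality. Since $|f|\le1$, it also shows that $\sum_j\E\Gamma_j\le8+36K/\lambda$.

For the distance, let $\bar v_j=\E[v_j\mid\F_j]$ and write
\[
z-x=(\beta-1)x+\Big(\delta\sum_j(v_j-\bar v_j)+4\delta g_0\Big)+\delta\sum_j\bar v_j .
\]
We bound the second moment of each of the three terms.

Talagrand's inequality gives $\E\|x\|^2\le2d+4K$. By~\eqref{eq:beta}, $(1-\beta)^2\le\lambda^2/(2q)\le1/8$. So the first term contributes at most $\lambda^2d/q+K$.

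The second term is a sum of martingale differences, and $\E\|v_j\|^2\le2d$ because $\omega\le2$. It contributes at most $\delta^2d(2q+16)\le3\lambda^2d/q$.

By Cauchy--Schwarz and Lemma~\ref{lem:step}, the third term contributes at most
\[
\delta^2q\sum_j\E\|\bar v_j\|^2\le\frac\lambda4\sum_j\E\Gamma_j\le2\lambda+9K .
\]
Finally, $\E\|z-x\|^2$ is at most three times the sum of these bounds.
\end{proof}

\begin{proof} (Of Corollary~\ref{cor:info})
Consider the adversary that runs Algorithm~\ref{alg:attack}, and outputs $x$ instead if $\|z-x\|>R$. It is a valid adversary for every $D$. The classifier is correct against it with probability at most
\[
\tfrac12+\tfrac12\E[yf(z)]+\E\|z-x\|^2/R^2 .
\]
Condition on $S_n$, on the learner's coins and on $y$, but not on $D$. Then $f$ is fixed, and Theorem~\ref{thm:attack} applies with $P=\mathrm{law}(x\mid S_n,y)$. Now remove the conditioning. The mean of $K$ is $J$. The mean of $\E_\gamma[yf]$ is zero, because $y$ is uniform and independent of $f$.
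\end{proof}

\subsection{Proofs for the Two Spheres}

Draw $V_+$ and $V_-$ independently and uniformly among subspaces of dimension $d'$. For now we do not impose the separation condition.

\begin{lemma}\label{lem:kl}
Suppose $d'\ge8$ and $n\le d'/2$. Almost surely, the law of $x$ given $(S_n,y)$ has relative entropy at most $400n$ with respect to the uniform distribution on the unit sphere of $\R^d$.
\end{lemma}

\begin{proof}
The $k\le n$ training points with label $y$ almost surely span a $k$-dimensional subspace $W\subset V_y$. The other training points carry no information about $V_y$. If $k=0$, then $x$ is uniform, so assume $k\ge1$.

The conditional law of $x$ is invariant under orthogonal maps of $W^\perp$, because the prior is rotation invariant. It is invariant under orthogonal maps of $W$, because this holds for each $V_y\supset W$. The uniform distribution has both invariances as well. The relative entropy therefore equals that between the two laws of $t=\|P_Wx\|^2$. These are $\mathrm{Beta}(\frac k2,\frac{d'-k}2)$ and $\mathrm{Beta}(\frac k2,\frac{d-k}2)$, with density ratio
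\[
\frac{\mathrm B(\frac k2,\frac{d-k}2)}{\mathrm B(\frac k2,\frac{d'-k}2)}\,(1-t)^{-(d-d')/2}\le(1-t)^{-d/2},
\]
since the Beta function decreases in its second argument. So the relative entropy is at most
\[
\frac d2\,\E\frac t{1-t}=\frac d2\cdot\frac k{d'-k-2}\le\frac{2dk}{d'}\le400n. \qedhere
\]
\end{proof}

\begin{proof} (Of Theorem~\ref{thm:spheres})
We may assume that $q$ is finite, since replacing $q=\infty$ by $\lceil r^2d^2\rceil$ leaves $L$ unchanged. The hypothesis gives $n\le cr\sqrt q$ and $n\le cr^2d\le d'/2$.

Let $\tilde D$ be obtained from $D$ by multiplying each instance by an independent radius $\chi$, distributed as the norm of a sample from $\gamma$. The radii are independent of everything else, so Lemma~\ref{lem:kl} gives $J\le400n$ for $\tilde D$. Let $\tilde A$ normalize its training points, run $A$ to obtain $f$, and output $w\mapsto f(w/\sqrt d)$.

Put $R=r\sqrt d/2$. An adversary of radius $R$ against $\tilde A$ yields one against $A$: draw $\chi$, attack $\chi x$, and divide all queries and the output by $\sqrt d$. The output is within $r$ of $x$ unless $|\chi-\sqrt d|>R$, in which case we output $x$. That event has probability at most $2/R^2$, since $\E(\chi-\sqrt d)^2\le\E(\chi^2-d)^2/d=2$.

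Take $\lambda=7200n/\eps$, which lies in $[8,\sqrt q/2]$ for small $c$. Corollary~\ref{cor:info} gives
\[
\E_D\,\Ast^q_D(A,n,r)\le\frac12+\frac\eps4+\frac{48\lambda^2}{r^2q}+\frac{4(6\lambda+12000n+2)}{r^2d}\le\frac12+\frac\eps2
\]
when $c$ is small enough.

It remains to enforce separation. For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the singular value bounds $s_{\max}\le\sqrt a+\sqrt b+t$ and $s_{\min}\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$~\cite{DS}. Choose coordinates so that $V_+$ is spanned by the first $d'$ axes. Let $V_-$ be the range of a $d\times d'$ Gaussian matrix $G$, whose top square block is $G_1$. With probability at least $1-2e^{-d'/2}$,
\[
\|P_+P_-\|\le\frac{s_{\max}(G_1)}{s_{\min}(G)}\le\frac{3\sqrt{d'}}{\sqrt d-2\sqrt{d'}}\le\frac38 .
\]
On this event $D\in\mathcal S_d$. For $d\ge d_0$, conditioning on it leaves the average astuteness at most $\frac12+\eps$.
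\end{proof}

\subsection{Proofs for Stateful Defenses}

\begin{proof} (Of Theorem~\ref{thm:state})
\emph{The family.} Let $N=d-2$ and $M=md^5$. Distributions are indexed by tables $\theta\in\{\pm1\}^{M\times N}$. To draw an example, choose a uniform label $y$ and a uniform row $j\in\{1,\dots,M\}$, and set
\[
x=\Big(j,\ \frac{y\theta_{j1}}{\sqrt N},\dots,\frac{y\theta_{jN}}{\sqrt N},\ \mathrm{tag}\Big).
\]
With probability $1/m$, the tag is a number in $(0,r/2]$ that encodes a uniform index $i\le N$ together with the whole $i$-th column of $\theta$. Otherwise it is $0$. Oppositely labeled points are at distance at least $1$.

\emph{Part (a).} A perturbation of norm at most $2r\le1/4$ leaves $j$ recoverable by rounding, and alters the signs of at most $N/16$ middle coordinates. Each tagged training point, with index $i$, votes for $\theta_{ji}$ times the sign of the $i$-th middle coordinate of the query. At a point chosen independently of the training set, these votes are independent, and each is wrong with probability at most $1/16$. By Chernoff bounds for the number of tags and for the votes, the majority is correct with probability at least $1-\eps$ given $O_\eps(m)$ samples.

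\emph{The adversary for part (b).} We may assume $q\le d^2$, since reducing $q$ to $d^2$ does not change $L$. We may also assume $n\le md$. Let $\Lambda=3/(r\sqrt\eps)$. The adversary keeps a score $Z_i$, initially $0$, for each middle coordinate. A coordinate is \emph{active} until its score exceeds $\Lambda\sqrt q$, and is \emph{retired} from then on.

The adversary picks $t^*$ uniformly from $\{1,\dots,q\}$. In each round $t<t^*$ it sends a \emph{probe}, built as follows. It draws a uniform row $j_t$, a number $p_t\in(-1,1)$ with density $1/(\pi\sqrt{1-p^2})$, and independent signs $c_{t1},\dots,c_{tN}$ of mean $p_t$. The probe has first coordinate $j_t$ and tag $0$. Its $i$-th middle coordinate is $c_{ti}\theta_{j_ti}/\sqrt N$ if $i$ is active, and $0$ otherwise. On receiving the answer $a_t$, the adversary adds $a_t\phi_{ti}$ to each active score, where
\[
\phi_{ti}=\frac{c_{ti}-p_t}{\sqrt{1-p_t^2}} .
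\]
Given $p_t$, this variable has mean $0$ and variance $1$.

In round $t^*$, the adversary forms $z$ from the test point $x$ by zeroing the tag and the retired coordinates. This $z$ is distributed as a probe with $p_{t^*}=y$. It is a legal output if at most an $r^2/2$ fraction of the coordinates is retired. Otherwise the adversary outputs $x$. The astuteness is thus at most the probability that $z$ would be labeled correctly, plus the probability that too many coordinates are retired.

\emph{Fresh masks.} Let $\theta$ be uniformly random. Let $\I$ be the set of indices in the training tags, so that $\E|\I|\le n/m$. Outside the columns in $\I$, the training set depends only on the rows of its own $n$ points. The rows of the probes and of $z$ differ from these and from each other, except with probability at most $q(n+q)/M\le2/d$. At this cost in total variation, we may replace the entries $\theta_{j_ti}$ with $i\notin\I$ by fresh uniform signs in every round. We work in this modified experiment. In it, the $t$-th query depends on $(p_t,c_t)$ only through the signs $c_{ti}$ of the active $i\in\I$.

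\emph{Accuracy forces the scores up.} Imagine running all $q$ rounds as probes. Let $G_t(p)$ be the expectation of $a_t$ given $p_t=p$, the training set, and everything that happened before round $t$. This is a polynomial in $p$. The classifier does not know $t^*$, and $y$ is uniform and independent of the probes. So its answer $a$ at $z$ satisfies
\[
\E[ya]=\frac1{2q}\sum_{t=1}^q\E\big[G_t(1)-G_t(-1)\big].
\]
For $c=\pm1$ we have $\frac{d}{dp}\log\frac{1+cp}2=\frac{c-p}{1-p^2}$. Hence, under the same conditioning, the expected increase of $\sum_{i\in\I}Z_i$ in round $t$ is $\sqrt{1-p^2}\,G_t'(p)$. Averaging over $p_t$ gives $(G_t(1)-G_t(-1))/\pi$. The final scores therefore satisfy
\[
\E\sum_{i\in\I}Z_i=\frac{2q}\pi\,\E[ya].
\]
On the other hand, $Z_i\le\Lambda\sqrt q+\max_t|\phi_{ti}|$. The $\phi_{ti}$ are independent of $\I$, and $\E\max_t|\phi_{ti}|\le(\sum_t\E\phi_{ti}^2)^{1/2}=\sqrt q$. It follows that
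\[
\E[ya]\le\frac{\pi(\Lambda+1)\,n}{2m\sqrt q}.
\]

\emph{Few coordinates are retired.} For $i\notin\I$, the answer $a_t$ is independent of $c_{ti}$ given $p_t$ and the past. So $Z_i$ is a martingale whose increments have variance at most $1$. By Doob's maximal inequality, $i$ is retired with probability at most $1/\Lambda^2$. The expected retired fraction is thus at most $n/(mN)+1/\Lambda^2$.

Markov's inequality now gives
\[
\E_\theta\,\Ast^q\le\frac12+\frac{\pi(\Lambda+1)n}{4m\sqrt q}+\frac2{r^2}\Big(\frac n{mN}+\frac1{\Lambda^2}\Big)+\frac2d .
\]
Here $2/(r\Lambda)^2=2\eps/9$. If $n\le cmL(q,r,d)$, with $c$ small and $d\ge d_0$, the right side is at most $\frac12+\eps$.
\end{proof}

\section{Proofs from Section~\ref{sec:upper}}

\subsection{Proofs for General Algorithms}

\begin{proof} (Of Theorem~\ref{thm:defense})
The ensemble is the classifier $f=\frac1T\sum_ih_i$. It has the same average $\bar f$ as each $h_i$, so~\eqref{eq:bias} gives the upper bound.

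For the lower bound, fix an adversary, and assume without loss of generality that it makes exactly $q$ queries $w_1,\dots,w_q$. Let $\mathsf P$ be the joint law of the classifiers, the test example, the adversary's coins and the answers $a_1,\dots,a_q$. Let $\mathsf Q_i$ be this law when the queries are answered instead by $f_{-i}=\frac1{T-1}\sum_{j\ne i}h_j$. Under $\mathsf Q_i$, the triple $(x,y,z)$ is independent of $h_i$. By~\eqref{eq:bias},
\[
\E_{\mathsf P}\frac{1+yh_i(z)}2\ge\Ast^0_D(A,m,r)-\mathrm{TV}(\mathsf P,\mathsf Q_i).
\]
The average of the left side over $i$ is the probability that the ensemble is correct at $z$. It remains to bound the average total variation distance.

The $\chi^2$ divergence of the answer of $f_{-i}$ from that of $f$ at $w_t$ is
\[
\chi_{ti}=\frac{(f_{-i}(w_t)-f(w_t))^2}{1-f(w_t)^2}=\frac{(h_i(w_t)-f(w_t))^2}{(T-1)^2\,(1-f(w_t)^2)} .
\]
If $|f(w_t)|=1$, then all the $h_i$ agree at $w_t$ and we set $\chi_{ti}=0$. In particular $\mathsf Q_i\ll\mathsf P$. Since $\frac1T\sum_i(h_i-f)^2\le1-f^2$, we always have $\frac1T\sum_i\chi_{ti}\le(T-1)^{-2}$.

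Fix $i$, and let $M_t$ be the likelihood ratio of $\mathsf Q_i$ to $\mathsf P$ after $t$ answers. It is a $\mathsf P$-martingale with $M_0=1$, and its $t$-th increment has conditional variance $M_{t-1}^2\chi_{ti}$. Let $\sigma$ be the first time that $M_t>2$, or $q$ if there is no such time. Then
\[
\E_{\mathsf P}(M_\sigma-1)^2\le4\sum_t\E_{\mathsf P}\chi_{ti}.
\]
Moreover $(1-M_q)_+\le|M_\sigma-1|$, because either $\sigma=q$ or the right side exceeds $1$. Hence
\[
\mathrm{TV}(\mathsf P,\mathsf Q_i)=\E_{\mathsf P}(1-M_q)_+\le2\Big(\sum_t\E_{\mathsf P}\chi_{ti}\Big)^{1/2}.
\]
By Jensen's inequality, the average over $i$ is at most $2\sqrt q/(T-1)$.
\end{proof}

\begin{proof} (Of Corollary~\ref{cor:retry})
Simulate the adversary with $q\ell$ queries to $A^T$. Output as $z$ its first query in $B(x,r)$ that receives majority label $-y$, or output $x$ if there is none. Let $e(w)=(1-yf(w))/2$. By Theorem~\ref{thm:defense},
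\[
\E\,e(z)\le1-\Ast^0_D(A,m,r)+2\sqrt{q\ell}/(T-1).
\]
If the adversary succeeds, then either $e(z)>1/4$, or some query $w$ with $e(w)\le1/4$ received majority label $-y$. Markov's inequality bounds the probability of the first event by $4\,\E\,e(z)$. Hoeffding's inequality and a union bound give $qe^{-\ell/8}$ for the second.
\end{proof}

\begin{proof} (Of Theorem~\ref{thm:white})
Fix $(x,y)$. Points of $B(x,r)$ are rounded to net points in $B(x,(1+\zeta)r)$. Comparing volumes, there are at most $(3+2/\zeta)^d$ of these. At each such $w$, the quantity $(1+yf(w))/2$ is an average of $T$ independent $[0,1]$-valued variables with mean $(1+y\bar f(w))/2$. By Hoeffding's lemma, the expected maximum shortfall from the mean over these points is at most $\sqrt{d\log(3+2/\zeta)/(2T)}$. Average over $(x,y)$ and apply~\eqref{eq:bias}.
\end{proof}

\subsection{Proofs for Nearest Neighbors}

For $D\in\mathcal S_d$, all training points $X_i$ have norm $1$. The nearest neighbor of $w$ is therefore the point that maximizes $\langle X_i,w\rangle$.

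\begin{lemma}\label{lem:margin}
There are $m$ and $d_0$, depending only on $\eps$, with the following property. Let $d\ge d_0$ and $D\in\mathcal S_d$. Let $(x,y)$ lie in the support of $D$, and fix $w\in B(x,1/5)$. With probability at least $1-\eps$ over $m$ samples,
\[
\max_{i:\,Y_i=y}\langle X_i,w\rangle-\max_{i:\,Y_i=-y}\langle X_i,w\rangle>2/\sqrt{d'} .
\]
\end{lemma}

\begin{proof}
We have $\|P_yw\|\ge0.8$ and $\|P_{-y}w\|\le0.7$. We can write $\sqrt{d'}\langle X_i,w\rangle=\|P_{Y_i}w\|\,\xi_i$, where the $\xi_i$ are i.i.d.\ and independent of the labels. Their law depends only on $d'$, and tends to $N(0,1)$ as $d'\to\infty$.

For standard Gaussians, the maximum over each class divided by $\sqrt{2\log m}$ tends to $1$ in probability as $m\to\infty$. Choose $m$ large, and then $d_0$ large. With probability at least $1-\eps$, both class maxima of the $\xi_i$ then lie between $0.99\sqrt{2\log m}$ and $1.01\sqrt{2\log m}$. On this event, $\sqrt{d'}$ times the difference in the statement is at least $(0.792-0.707)\sqrt{2\log m}$, which exceeds $2$ for large $m$.
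\end{proof}

\begin{proof} (Of Theorem~\ref{thm:nn})
Lemma~\ref{lem:margin} and~\eqref{eq:bias} prove the first claim, even at radius $1/5$. The lower bound on $n_q$ follows from Theorem~\ref{thm:spheres}. For the upper bound, it suffices to achieve error $O(\eps)$, with an absolute implied constant, and then rescale $\eps$. Take $m$ from Lemma~\ref{lem:margin}. Choose $r_1=r_1(\eps)>0$ so that $mr_1^2\le\eps$ and $2m\le e^{1/(4r_1^2)}$.

If $r\ge r_1$, apply the better of Theorem~\ref{thm:defense} and Theorem~\ref{thm:white}, the latter with $\zeta=1/2$. This uses $O_\eps(1+\min\{\sqrt q,d\})=O_\eps(1+L)$ blocks.

Now let $r<r_1$. We use the ensemble of $T$ nearest neighbor classifiers, modified to answer at random with probability $\eps$. That is, $f=\frac{1-\eps}T\sum_ih_i$. Say that block $i$ is \emph{hit} if one of its points $X$ has $|\langle X,z-x\rangle|>1/\sqrt{d'}$. If the block satisfies the inequality of Lemma~\ref{lem:margin} at $w=x$ and is not hit, then $h_i(z)=y$. So the error is at most $2\eps$ plus the expected fraction of blocks that are hit. We bound this fraction in two ways.

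\emph{By the number of queries.} Let $\mathsf P$ be the law of the experiment, and let $\mathsf Q_i$ be its law when $h_i$ is replaced by $0$ in answering queries. The means of the two answers to any query differ by at most $1/T$, and both lie in $[-1+\eps,1-\eps]$. Bounding relative entropy by $\chi^2$ divergence and using the chain rule, we get $\KL(\mathsf P\|\mathsf Q_i)\le q/(\eps T^2)$.

Under $\mathsf Q_i$, block $i$ is independent of $z-x$. For a fixed unit vector $u$, the spherical cap bound gives $\Pr(|\langle X,u\rangle|>t)\le2e^{-d't^2/2}$. Hence
\[
\mathsf Q_i(i\text{ is hit})\le2me^{-1/(2r^2)}\le e^{-1/(4r^2)}.
\]
By data processing, every event $E$ satisfies $\mathsf P(E)\log(1/\mathsf Q_i(E))\le\KL(\mathsf P\|\mathsf Q_i)+\log2$. Therefore
\[
\mathsf P(i\text{ is hit})\le4r^2\Big(\frac q{\eps T^2}+1\Big),
\]
which is $O(\eps)$ once $T\ge r\sqrt q/\eps$.

\emph{By the dimension.} Let $\mathbf X$ be the matrix whose rows are the $mT$ training points. For every $z\in B(x,r)$, the number of blocks that are hit is at most $d'\|\mathbf X(z-x)\|^2\le d'r^2\|\mathbf X\|^2$. An $a\times b$ matrix with independent, centered, isotropic rows of bounded sub-Gaussian norm has expected squared operator norm $O(a+b)$~\cite[Theorem 4.6.1]{Vershynin}. Applying this to the vectors $\sqrt{d'}X$ of each class, inside their own subspace, gives $d'\,\E\|\mathbf X\|^2=O(d'+mT)$. The expected fraction of blocks that are hit is thus $O(r^2d/T+r^2m)$, even for a white-box adversary. This is $O(\eps)$ once $T\ge r^2d/\eps$.

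Taking the better of the two bounds, $T=O_\eps(1+L)$ blocks suffice.
\end{proof}

\begin{proof} (Of Corollary~\ref{cor:knn})
Fix $x\in\X^+_{r,\Delta,p}$ and $z\in B(x,r)$; the other class is symmetric. The ball $B(z,r_p(z))$ has mass at least $2k/m$. By a Chernoff bound, it contains at least $k$ of $m$ sample points except with probability $e^{-k/4}$.

Condition on instances for which it does. The labels of the $k$ nearest neighbors of $z$ are then independent, and each equals $1$ with probability greater than $\frac12+\Delta$. By Hoeffding's inequality, they have a strict majority for $1$ except with probability $e^{-2k\Delta^2}$. Substituting into~\eqref{eq:bias} gives a lower bound on $\Ast^0_D(A_k,m,r)$, and Theorem~\ref{thm:defense} finishes the proof.
\end{proof}

\end{document}
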